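\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{theorem}[thm]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{The steady state of online minimum search:\\
Bessel-3 and its fractional analogues in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wu and Starr proposed a process in which a Poisson sample of a path is refined by Brownian bridges, magnified, and recentered at its lowest point. They conjectured that it is stationary exactly when the path is Bessel-3, and asked for the rate of convergence. We prove the conjecture for continuous paths, up to translation, after one necessary correction: the origin must not be forced into the sample. The invariant law is unique and explicit. Under a growth condition on the initial state, the local total variation distance to it is $O(e^{-t})$, and this exponent is sharp. In every dimension and for every Hurst index in $(0,1)$, we obtain an analogous characterization among fields that tend to infinity and are locally absolutely continuous with respect to the fractional Brownian field. The analogue of Bessel-3 is the local limit of that field at an interior minimum, in total variation and with a polynomial rate away from the boundary.
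\end{abstract}

\section{Introduction and main results}

Suppose that a search for the minimum of a rough random function has been running for a long time. We watch the neighborhood of the best point found so far, and we keep magnifying, so that the samples stay about one unit apart. Does the picture settle down? How quickly? And what does the limiting picture say about the function?

Wu and Starr \cite{WuStarr} turned these questions into a conjecture, at the end of their study of bisection for the Brownian bridge. We first answer them in that setting. Then we pass to Gaussian fields for which no path decomposition is available.

\subsection{Online magnification with Brownian bridges}

Write $\theta_xw=w(x+\cdot)-w(x)$. To \emph{recenter} a set of points is to translate it so that its lowest point is the origin. A \emph{configuration} is a set $\eta=\{(x_j,y_j):j\in\Z\}$ in which $x_j$ increases strictly from $-\infty$ to $\infty$, $(x_0,y_0)=(0,0)$, and $y_j>0$ for $j\neq0$. Its gaps are $g_j=x_{j+1}-x_j$. Here is the process of \cite[Section 4]{WuStarr}, with the sampling described in unmagnified coordinates.

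\medskip
\noindent
\underline{\bf Pseudo-code 1 : Sample, recenter, magnify}\\
\underline{\sc Input:}\quad A configuration $\eta$.\\
\underline{\sc Output:}\quad The configurations $\cG_t$, for $t\geq0$.\\
\underline{\sc Fill in:}\quad Join consecutive points of $\eta$ by independent Brownian bridges. Call the resulting path $\cX$.\\
\underline{\sc Sample:}\quad Start from $T_0=\{x_j\}$ and add points by an independent Poisson process of intensity $e^t\,dx\,dt$. Let $T_t$ be the set present at time $t$.\\
\underline{\sc Display:}\quad Recenter $\{(x,\cX(x)):x\in T_t\}$ and apply $(x,y)\mapsto(e^tx,e^{t/2}y)$. The result is $\cG_t$.
\medskip

Call $\eta$ \emph{admissible} if, for each $t$, a lowest sample exists almost surely. This only says that the process is well defined. Given the samples at time $t$, the path again consists of independent bridges. So $\cG_t$ is a time-homogeneous Markov process.

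For $k\geq1$, the \emph{$k$-window} $\omega=((s_i,z_i))_{|i|\leq k}$ of a configuration consists of $(s_0,z_0)=(0,0)$ and its $k$ neighbors on each side. Let $p_s$ be the centered Gaussian density with variance $s$. For $\lambda>0$, put $\delta=(2\lambda)^{-1/2}$ and $h(z)=z+\delta$, and define a measure on $k$-windows by
\begin{equation}\label{eq:Q}
\Q_\lambda(d\omega)=\frac{h(z_{-k})h(z_k)}{\delta^2}\prod_{i=-k}^{k-1}\lambda e^{-\lambda(s_{i+1}-s_i)}p_{s_{i+1}-s_i}(z_{i+1}-z_i)\,d\omega .
\end{equation}
Brownian motion at Poisson times of rate $\lambda$ is a random walk with step density $e^{-|z|/\delta}/(2\delta)$. Its undershoot below $0$ has mean $\delta$, so $h$ is harmonic for the walk killed below $0$. Hence the measures \eqref{eq:Q} are probability measures, consistent in $k$. Let $\Q$ be the law on configurations with windows $\Q_1$. Let $d_k(t,\eta)$ be the total variation distance between $\Q_1$ and the law of the $k$-window of $\cG_t$.

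A \emph{two-sided Bessel-3 process} consists of two independent Bessel-3 processes started at $0$, one run to the right and one to the left.

\begin{theorem}\label{thm:conj}
(a) The recentered graph of a two-sided Bessel-3 process over an independent Poisson process of rate $1$ has law $\Q$. This is the unique invariant probability measure on admissible configurations, and $d_k(t,\eta)\to0$ for every admissible $\eta$ and every $k$.

(b) Let $X$ be any random continuous function on $\R$. Let $\cG_0$ be its recentered graph over an independent Poisson process $T_0$ of rate $1$. Then $(\cG_t)$ is well defined and stationary if and only if $X$ almost surely has a unique minimizer $u$ and $\theta_uX$ is a two-sided Bessel-3 process.
\end{theorem}

Part (b) is the conjecture of Wu and Starr, except that they add the point $0$ to $T_0$. That point has to be removed. If $X$ is Bessel-3 and $0\in T_0$, then the first gap $s_1$ is exponential with mean $1$. Under $\Q$, integration of \eqref{eq:Q} shows that $s_1$ has density
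\begin{equation}\label{eq:gap}
\big(\tfrac12+\sqrt{s/\pi}\,\big)e^{-s},
\end{equation}
whose mean is $5/4$. So the conjecture fails in its literal form.

Call $\eta$ \emph{tame} if, as $|j|\to\infty$, the numbers $g_j^{\pm1}$ and $y_j^{\pm1}$ grow at most polynomially and $y_jy_{j+1}/(g_j\ln|j|)\to\infty$. Then only finitely many bridges go below $0$, so $\eta$ is admissible. A Bessel-3 path grows like $|x|^{1/2+o(1)}$. Hence its Poisson sample is almost surely tame, with or without the extra point.

\begin{theorem}\label{thm:rate}
If $\eta$ is tame and $k\geq1$, then $d_k(t,\eta)\leq C(\eta,k)\,e^{-t}$. The exponent is sharp: among the dilates $\eta^c=\{(cx_j,\sqrt c\,y_j)\}$, $c>0$, at most one has $d_k(t,\eta^c)=o(e^{-t})$.
\end{theorem}

\subsection{Online magnification of a fractional Brownian field}

Fix $d\geq1$ and $H\in(0,1)$. Let $W$ be the continuous centered Gaussian field on $\R^d$ with $W(0)=0$ and $\Var(W(x)-W(y))=|x-y|^{2H}$. Let $B_r$ be the closed ball of radius $r$ about $0$, and let $S_\varepsilon w=\varepsilon^{-H}w(\varepsilon\,\cdot)$.

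Consider a random continuous function $\cX$ on $\R^d$ with a unique minimizer $u$. We call it \emph{locally fractional Brownian} if there is a fixed countable family of closed balls with two properties. On each ball, the law of the increments of $\cX$ is absolutely continuous with respect to that of the increments of $W$. And almost surely $u$ is interior to one of the balls. An example is $W(x)+|x|^2$.

Suppose also that $\cX(x)\to\infty$ as $|x|\to\infty$. Let $T_0$ be an independent Poisson process of rate $1$ on $\R^d$, and add points as in Pseudo-code 1. Define $\cG_t$ by recentering the graph of $\cX$ over $T_t$ and applying $(x,y)\mapsto(e^{t/d}x,e^{Ht/d}y)$. Any ties are broken lexicographically.

\begin{theorem}\label{thm:field}
There is a continuous isotropic random field $Y$ on $\R^d$, with $Y(0)=0$, $Y>0$ elsewhere, $Y\to\infty$ at infinity, and $S_\varepsilon Y\overset{\rm law}{=}Y$ for all $\varepsilon>0$, such that the following hold.

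(a) Let $0<\alpha<\min(H,1-H)$. Let $u$ be the minimizer of $W$ on a compact set $D$, and take $Y$ independent of $u$. For $0<\varepsilon\leq R$ and every Borel set $A\subset\{x:x+B_R\subset D\}\times C(B_1)$,
$$
\big|\PP\big((u,S_\varepsilon\theta_uW|_{B_1})\in A\big)-\PP\big((u,Y|_{B_1})\in A\big)\big|
\leq C(d,H,\alpha)\,\frac{|D|}{R^d}\Big(\frac{\varepsilon}{R}\Big)^{\alpha}.
$$

(b) If $\cX$ is locally fractional Brownian, then $S_\varepsilon\theta_u\cX\to Y$ as $\varepsilon\to0$, in total variation on every ball.

(c) If also $\cX\to\infty$ at infinity, then $\cG_t$ converges, in total variation over every ball, to the recentered graph of $Y$ over an independent Poisson process of rate $1$. Moreover, $(\cG_t)$ is stationary if and only if $\theta_u\cX\overset{\rm law}{=}Y$. This case occurs: $Y(\cdot-\xi)$ is locally fractional Brownian whenever $\xi$ is independent of $Y$ and has a density.
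\end{theorem}

For $d=1$ and $H=1/2$, the field $Y$ is the two-sided Bessel-3 process. That local limit is due to Asmussen, Glynn and Pitman \cite{AGP}, and Ivanovs \cite{Ivanovs} treated L\'evy processes. The appearance of conditioned random walks on the two sides of a minimum, as in \eqref{eq:Q}, is also classical \cite{Bertoin}.

The closest earlier work to Theorem \ref{thm:field} is by M\"onch \cite{Monch}, who constructed the limit at the extremum for $d=1$ and $H<1/2$. For the related persistence problem see \cite{Molchan99,Molchan26}, and see \cite{Sharp} for sharp asymptotics with polynomial error when $d=1$. We know of no earlier construction of $Y$ for $d\geq2$. We do not use these results on fractional processes.

The proofs rest on the following standard facts.
\begin{itemize}
\item {\bf Fact 1:} On a fixed compact set, $W$ almost surely has a unique minimizer \cite[Lemma 2.6]{KimPollard}. Gaussian measures are log-concave, and log-concavity is preserved by conditioning on a convex set and by weak limits \cite{Borell}.

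\item {\bf Fact 2:} (The Helffer--Sj\"ostrand formula \cite{HS,Helffer}.) Let $U$ be smooth on $\R^n$, with Hessian between two positive multiples of the identity, and let $\mu\propto e^{-U}$. For vector fields with components in the Sobolev space $H^1(\mu)$, put
$$
\cE(\psi,\psi')=\EE_\mu\Big[\sum_i\nabla\psi_i\cdot\nabla\psi_i'+\psi\cdot(\operatorname{Hess}U)\psi'\Big].
$$
For $f\in C_b^\infty$, define $\psi_f$ by $\cE(\psi_f,\psi)=\EE_\mu[\nabla f\cdot\psi]$ for all $\psi$. Then $\Cov_\mu(f_1,f_2)=\cE(\psi_{f_1},\psi_{f_2})$.

\item {\bf Fact 3:} The expected sum over $n$-tuples of distinct Poisson points is computed by inserting $n$ points into the process and integrating them against the intensity (Mecke's formula). The law of a Cox process determines the law of its directing measure. See \cite[Chapters 4 and 13]{LastPenrose}.

\item {\bf Fact 4:} A Brownian bridge of duration $g$ from $a\geq0$ to $b\geq0$ goes below $0$ with probability $p_g(a+b)/p_g(a-b)$. If $a=b=0$, its time below $0$ is uniform on $[0,g]$ (L\'evy). Brownian motion magnified at its minimizer on $[0,1]$ converges, in finite-dimensional distributions, to the two-sided Bessel-3 process \cite{AGP,Ivanovs}.
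\end{itemize}

\section{A decoupling inequality}

The next inequality takes the place of the Markov property. It says that small and large scales stay nearly independent, however many positivity constraints we impose. Fix $0<\alpha<\alpha_0:=\min(H,1-H)$. Until Section \ref{sec:rate}, constants depend only on $d,H,\alpha$.

\begin{theorem}\label{thm:dec}
Let $F\subset\R^d\setminus\{0\}$ be finite. Let $\mu$ be the law of $(W(x))_{x\in F}$, reweighted by $\exp(-\sum_xV_x(W(x)))$ and normalized. Suppose that each $V_x$ is either smooth and convex with bounded second derivative, or is the hard wall $\infty\cdot\mathbf 1_{(-\infty,0)}$. If $f_1\in L^2(\mu)$ depends only on sites with $|x|\leq r$, and $f_2\in L^2(\mu)$ only on sites with $|x|\geq R$, then
$$
|\Cov_\mu(f_1,f_2)|\leq C\,(r/R)^\alpha\sqrt{\Var_\mu f_1\,\Var_\mu f_2}\,.
$$
\end{theorem}

Conjugating the Helffer--Sj\"ostrand operator by a weight is a familiar route to decay of correlations \cite{HS,Helffer}. The work here is to show that the weight $|x|^\alpha$ preserves coercivity, uniformly in $F$.

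Let $\Sigma$ be the covariance matrix of $W$ on $F$, which is positive definite. Let $A=\Sigma^{-1}$, and write $\|\cdot\|_\Sigma$ and $\|\cdot\|_A$ for the associated norms. We identify functions on $F$ with diagonal matrices, and we set $m(x)=|x|^\alpha$. Fix a real Schwartz function $\chi$ with $\chi(s)=e^{\alpha s}$ for $s\leq0$, and set $\chi_r^{\pm}(x)=\chi(\pm\ln(|x|/r))$.

\begin{lemma}\label{lem:weight}
There are $c,C>0$ such that, for all $F$, all $v\in\R^F$ and all $r>0$,
$$
(m^{-1}v)\cdot A(mv)\geq c\|v\|_A^2,\qquad \|\chi_r^\pm v\|_A\leq C\|v\|_A .
$$
\end{lemma}

\begin{proof}
\emph{Diagonalization.} Up to a positive constant, $\Sigma(x,y)$ equals
$$
\int_{\R^d}(e^{ix\cdot\xi}-1)(e^{-iy\cdot\xi}-1)|\xi|^{-d-2H}\,d\xi .
$$
Let $e_{l,n}$ be a real orthonormal basis of spherical harmonics, where $l$ is the degree. For $d=1$, only $l=0,1$ occur. With $j_l(s)=s^{1-d/2}J_{l+d/2-1}(s)$, the plane wave expansion reads
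$$
e^{ix\cdot\xi}=(2\pi)^{d/2}\sum_{l,n}i^lj_l(|x||\xi|)\,e_{l,n}(x/|x|)\,e_{l,n}(\xi/|\xi|).
$$
Weber's integral \cite[\S13.24]{Watson}, continued analytically when $l=0$, gives
$$
\int_0^\infty\big(j_l(s)-j_l(0)\big)s^{-z-1}ds=2^{-z-d/2}\,\frac{\Gamma((l-z)/2)}{\Gamma((l+d+z)/2)},\qquad 0<\operatorname{Re}z<1 .
$$
Put $\widehat v_{l,n}(\tau)=\sum_xv_x|x|^{H+i\tau}e_{l,n}(x/|x|)$. Plancherel's theorem for the Mellin transform, on the line $\operatorname{Re}z=H$, now yields
\begin{equation}\label{eq:mellin}
v\cdot\Sigma\overline{v'}=c_0\sum_{l,n}\int_\R\Lambda_l(\tau)\,\widehat v_{l,n}(\tau)\,\overline{\widehat{v'}_{l,n}(\tau)}\,d\tau
\end{equation}
for $v,v'\in\mathbb C^F$, where $c_0>0$ and
$$
\Lambda_l(\zeta)=\prod_{\pm}\frac{\Gamma((l-H\pm i\zeta)/2)}{\Gamma((l+d+H\pm i\zeta)/2)} .
$$
On the strip $|\operatorname{Im}\zeta|\leq\alpha$, all arguments stay a fixed distance from the poles of $\Gamma$. So $\Lambda_l$ is analytic there, and by Stirling's formula
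\begin{equation}\label{eq:stirling}
|\Lambda_l(\zeta)|\asymp(1+l+|\zeta|)^{-d-2H},
\end{equation}
uniformly in $l$ and in the strip.

\emph{The multipliers.} Multiplying $v$ by $|x|^{i\sigma}$ shifts $\widehat v_{l,n}$ by $\sigma$. By \eqref{eq:mellin} and \eqref{eq:stirling}, this operation has norm at most $C(1+|\sigma|)^{d/2+H}$ for $\|\cdot\|_\Sigma$. Writing $\chi$ as a Fourier integral, we get $\|\chi_r^\pm v\|_\Sigma\leq C\|v\|_\Sigma$. The norm $\|\cdot\|_A$ is dual to $\|\cdot\|_\Sigma$, so the second assertion follows.

\emph{The phase of the symbol.} Euler's product gives
$$
\frac{\Lambda_l(\zeta)}{\Lambda_l(0)}=\prod_{n\geq0}\frac{1+\zeta^2/b_n^2}{1+\zeta^2/a_n^2},\qquad a_n=|l-H+2n|,\quad b_n=l+d+H+2n .
$$
Take $\zeta=\tau+i\alpha$ with $\tau>0$. For $a>\alpha$ we have $a^2+\zeta^2=(a-\alpha+i\tau)(a+\alpha-i\tau)$, and therefore
$$
0\leq\arg(a^2+\zeta^2)=\int_{a-\alpha}^{a+\alpha}\frac{\tau\,ds}{\tau^2+s^2}.
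$$
The integrand is decreasing on $[0,\infty)$. For $a\geq\alpha_0$, the integral is thus at most $2\alpha/(\alpha_0+\alpha)$ times the integral over $[a-\alpha_0,a+\alpha]$. Now $a_0\geq\alpha_0$ and $a_{n+1}-a_n\geq2\alpha_0$, so these larger intervals are disjoint subsets of $[0,\infty)$. Consequently
$$
0\leq\sum_n\arg(a_n^2+\zeta^2)\leq\vartheta:=\frac{\pi}{2}\cdot\frac{2\alpha}{\alpha_0+\alpha}<\frac\pi2 .
$$
The same holds for the $b_n$, so $|\arg\Lambda_l(\zeta)|\leq\vartheta$. The function $\Lambda_l$ is even, and real on $\R$. With \eqref{eq:stirling}, we conclude that for all real $\tau$
\begin{equation}\label{eq:sector}
c\,\Lambda_l(\tau)\leq\operatorname{Re}\Lambda_l(\tau-i\alpha)\leq|\Lambda_l(\tau-i\alpha)|\leq C\Lambda_l(\tau).
\end{equation}

\emph{Coercivity.} Let $N=m^{-1}\Sigma m$. Shifting the contour shows that $N$ has the representation \eqref{eq:mellin} with $\Lambda_l(\tau-i\alpha)$ in place of $\Lambda_l(\tau)$. By \eqref{eq:sector}, we have $w\cdot Nw\geq c\|w\|_\Sigma^2$ and $\|Nw\|_A\leq C\|w\|_\Sigma$ for real $w$. Taking $w=N^{-1}v$ gives
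$$
(m^{-1}v)\cdot A(mv)=v\cdot N^{-1}v=w\cdot Nw\geq cC^{-2}\|v\|_A^2 .\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
A hard wall is the limit of $nV$, where $V\geq0$ is smooth and convex, has bounded second derivative, and vanishes exactly on $[0,\infty)$. By this and by density, we may assume that all $V_x$ are smooth and that $f_1,f_2\in C_b^\infty$. The form in Fact 2 is
$$
\cE(\psi,\psi')=\EE_\mu\Big[\sum_x\big(\nabla\psi_x\cdot\nabla\psi'_x+V_x''\,\psi_x\psi_x'\big)+\psi\cdot A\psi'\Big].
$$
The sum over $x$ is a nonnegative form which is diagonal in $x$. So Lemma \ref{lem:weight} implies, for vector fields $v$, that
$$
\cE(m^{-1}v,mv)\geq c\|v\|_\cE^2,\qquad \|\chi_r^\pm v\|_\cE\leq C\|v\|_\cE .
$$
Take $v=m\psi_{f_1}$. At the sites on which $f_1$ depends, $m=r^\alpha\chi_r^+$. Hence
$$
c\|v\|_\cE^2\leq\cE(\psi_{f_1},mv)=\EE_\mu[\nabla f_1\cdot mv]=r^\alpha\cE(\psi_{f_1},\chi_r^+v),
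$$
and so $\|v\|_\cE\leq Cr^\alpha\|\psi_{f_1}\|_\cE$. At the sites on which $f_2$ depends, $m^{-1}=R^{-\alpha}\chi_R^-$. Hence
$$
|\Cov_\mu(f_1,f_2)|=|\EE_\mu[\nabla f_2\cdot m^{-1}v]|=R^{-\alpha}|\cE(\psi_{f_2},\chi_R^-v)|\leq CR^{-\alpha}\|\psi_{f_2}\|_\cE\|v\|_\cE .
$$
Finally, $\|\psi_f\|_\cE^2=\Var_\mu f$.
\end{proof}

\section{Proofs}

\subsection{The field seen from a local minimum}\label{sec:palm}

Let $\Omega=\{w\in C(\R^d):w(0)=0\}$, with the topology of locally uniform convergence. Let $\cF_r$ be generated by $w|_{B_r}$, and let $\cC_R=\{w:w\geq0\text{ on }B_R\}$.

Apply Fact 1 to unions of two rational balls. This shows that, almost surely, distinct local minima of $W$ have distinct heights. In particular, the points of $N_R=\{x:\theta_xW\in\cC_R\}$ are more than $R$ apart. Since the increments of $W$ are stationary, there is a measure $\Pi$ on $\bigcup_{R>0}\cC_R$, finite on each $\cC_R$, such that
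\begin{equation}\label{eq:campbell}
\EE\sum_{x\text{ a local minimum}}f(x,\theta_xW)=\int\!\!\int f(x,w)\,\Pi(dw)\,dx\qquad(f\geq0).
\end{equation}
Self-similarity gives $\Pi(A)=\varepsilon^d\,\Pi(S_\varepsilon^{-1}A)$, so
\begin{equation}\label{eq:count}
\Pi(\cC_R)=R^{-d}\,\Pi(\cC_1).
\end{equation}
(Counting minima in this way is the idea behind Molchan's exponent $d$ \cite{Molchan99}.) A Cameron--Martin shift by a smooth function shows that $W>0$ on $\partial B_1$ with positive probability. On that event a local minimum exists, so $\Pi(\cC_1)>0$.

Let $\mu_R=\Pi(\,\cdot\mid\cC_R)$. The map $S_\varepsilon$ sends $\mu_R$ to $\mu_{R/\varepsilon}$. Since \eqref{eq:count} is continuous in $R$, almost surely each point of $N_R$ belongs to $N_{R'}$ for some $R'>R$. It follows that $w>0$ on $B_R\setminus\{0\}$ for $\mu_R$-almost every $w$.

\begin{lemma}\label{lem:grid}
The law of $W$ conditioned to be nonnegative on $B_R\cap n^{-1}\Z^d$ converges weakly to $\mu_R$ as $n\to\infty$.
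\end{lemma}

\begin{proof}
Let $N^{(n)}$ be the set of $x\in n^{-1}\Z^d$ with $\theta_xW\geq0$ on $B_R\cap n^{-1}\Z^d$. Its points are almost surely more than $R$ apart. By continuity, every limit point of these sets lies in $N_R$. Conversely, each $x\in N_R$ is the unique minimizer on $x+B_{R'}$ for some $R'>R$. The lattice minimizers on that ball tend to $x$, and eventually belong to $N^{(n)}$. So, for $\varphi\in C_c(\R^d)$ and $f\in C_b(\Omega)$, bounded convergence gives
$$
\EE\sum_{x\in N^{(n)}}\varphi(x)f(\theta_xW)\longrightarrow\int\varphi\,dx\int_{\cC_R}f\,d\Pi .
$$
The left side is $\EE[f(W);\,W\geq0\text{ on }B_R\cap n^{-1}\Z^d]$ times $\sum_{x\in n^{-1}\Z^d}\varphi(x)$. Divide by the same statement for $f=1$.
\end{proof}

By Fact 1, $\mu_R$ is log-concave. Also, the inequality of Theorem \ref{thm:dec} holds for every $\mu_R$. For $C_b^\infty$ functions of finitely many values this follows from the lemma, after adding the relevant sites to $F$ (with $V_x=0$ at the new sites). It extends to $L^2$ by density.

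\medskip\noindent\emph{Construction of $Y$.}
Let $r\leq R\leq R'\leq2R$. The measure $\mu_{R'}$ is $\mu_R$ conditioned on the event $E$ that $w(x)\geq0$ for $R\leq|x|\leq R'$. By \eqref{eq:count}, $\mu_R(E)\geq2^{-d}$. So, for $A\in\cF_r$,
$$
|\mu_{R'}(A)-\mu_R(A)|=\frac{|\Cov_{\mu_R}(\mathbf 1_A,\mathbf 1_E)|}{\mu_R(E)}\leq C(r/R)^\alpha .
$$
These bounds are summable over dyadic scales. The limits on the $\cF_r$ are consistent, and define a probability measure $\nu$ on $\Omega$ with
\begin{equation}\label{eq:nu}
\sup_{A\in\cF_r}|\mu_R(A)-\nu(A)|\leq C(r/R)^\alpha .
\end{equation}
Let $Y$ have law $\nu$. It inherits isotropy and strict positivity from the $\mu_R$. It is self-similar because $S_\varepsilon$ sends $\mu_R$ to $\mu_{R/\varepsilon}$.

\begin{lemma}\label{lem:growth}
For $a>0$ and $0<L\leq R$,
$$
\mu_R\Big(\min_{L\leq|x|\leq R}w(x)\leq a\Big)\leq CaL^{-H},\qquad \nu\Big(\inf_{|x|\geq L}w(x)\leq a\Big)\leq CaL^{-H}.
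$$
In particular, $Y\to\infty$ at infinity.
\end{lemma}

\begin{proof}
The function $I(w)=\min_{1/2\leq|x|\leq1}w(x)$ is concave. There is $a_*>0$ with $\mu_R(I\geq a_*)\geq1/2$ for all $R\geq1$. For large $R$ this follows from \eqref{eq:nu} and $\nu(I>0)=1$, and for bounded $R$ from $\mu_R\leq R^d\mu_1$. Since $\mu_R(I\geq0)=1$, log-concavity gives $\mu_R(I\geq a)\geq2^{-a/a_*}$ for $0\leq a\leq a_*$. Hence $\mu_R(I\leq a)\leq Ca$ for all $a>0$, and likewise for $\nu$. Rescale, and sum over dyadic annuli.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:field}(a) and (b)]
Suppose that $\varphi=f\mathbf 1_{\cC_R}$, where $f$ is bounded and depends only on the values at $|x|\geq R$. If $A\in\cF_r$, then $S_\varepsilon^{-1}A\in\cF_{r\varepsilon}$. The decoupling inequality, \eqref{eq:count} and \eqref{eq:nu} give, for $r\varepsilon\leq R$,
\begin{equation}\label{eq:mix}
\sup_{A\in\cF_r}\Big|\int\varphi(w)\big(\mathbf 1_A(S_\varepsilon w)-\nu(A)\big)\Pi(dw)\Big|\leq C\|f\|_\infty R^{-d}\Big(\frac{r\varepsilon}{R}\Big)^\alpha .
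\end{equation}
If $x+B_R\subset D$, then $\varphi=\mathbf 1\{w\geq0\text{ on }D-x\}$ has this form. Integrating over $x$ and using \eqref{eq:campbell} proves (a).

Functions of this form are dense in $L^1(\Pi)$. Indeed, the products of $\mathbf 1_{\cC_{R_0}}$, $R_0>0$, with bounded functions of finitely many values are dense, and each has the required form for small $R$. So the left side of \eqref{eq:mix} tends to $0$ with $\varepsilon$ for every $\varphi\in L^1(\Pi)$.

Now enumerate the balls $D_1,D_2,\dots$ attached to $\cX$. Let $E_n$ be the event that $D_n$ is the first with $u$ in its interior. Restricted to $E_n$, the law of the increments of $\cX$ on $D_n$ has a density $\zeta_n$ with respect to that of $W$. Let $u_n$ minimize $W$ on $D_n$. It is an interior point almost surely on $\{\zeta_n(W)>0\}$. So \eqref{eq:campbell} shows that
$$
\EE[\zeta_n(W);\,\theta_{u_n}W\in\cdot\,]=\varphi_n\Pi\quad\text{for some }\varphi_n\in L^1(\Pi).
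$$
On $\cF_{r\varepsilon}$, this measure agrees with $\PP(E_n,\,\theta_u\cX\in\cdot\,)$ up to an error of at most $\PP(E_n,\,u+B_{r\varepsilon}\not\subset D_n)$, which tends to $0$. Summing over $n$, by dominated convergence, proves (b).
\end{proof}

We record a by-product. Let $E^R=\bigcup_n(E_n\cap\{u+B_R\subset D_n\})$. Then
\begin{equation}\label{eq:ac}
\PP(E^R,\,\theta_u\cX\in\cdot\,)\ll\mu_R\ \text{ on }\cF_R,\qquad \lim_{R\to0}\PP(E^R)=1 .
\end{equation}

\subsection{Sampling}

First we check the last sentence of Theorem \ref{thm:field}. Fix a ball, and a null set $A$ for the increments of $W$ on it. By \eqref{eq:campbell}, $\Pi(w(\cdot-x)\in A)=0$ for almost every $x$. By \eqref{eq:nu}, the same holds for $\nu$. So the increments of $Y(\cdot-\xi)$ are absolutely continuous on every ball. In particular, the heights of $Y$ over an independent Poisson process $T$ of rate $1$ are distinct. Let $x^*$ be the location of the lowest one.

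\begin{lemma}\label{lem:sample}
Let $\cX$ be locally fractional Brownian, with $\cX(u)<\liminf_{|x|\to\infty}\cX(x)$. Let $T_t$ be the union of an independent Poisson process of rate $(1+o(1))e^t$ and a fixed locally finite set that almost surely misses $u$. Put $\varepsilon=e^{-t/d}$. With probability tending to $1$ there is a unique lowest sample, at $x_t^*$, and
$$
\big(S_\varepsilon\theta_{x_t^*}\cX,\ (T_t-x_t^*)/\varepsilon\big)\longrightarrow(\theta_{x^*}Y,\ T-x^*)
$$
in total variation on every ball.
\end{lemma}

\begin{proof}
By part (b), $(S_\varepsilon\theta_u\cX,(T_t-u)/\varepsilon)\to(Y,T)$ in total variation on every ball. If the lowest sample of such a pair lies in $B_L$, then the recentered pair on $B_r$ is a function of the original pair on $B_{L+r}$. So it suffices to show that the lowest sample lies in $u+B_{L\varepsilon}$, with probability tending to $1$ as $t\to\infty$ and then $L\to\infty$.

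By the convergence just noted, for large $a$ and $t$ there is, with probability close to $1$, a sample of height at most $\cX(u)+a\varepsilon^H$. Fix such an $a$, and fix $R$ with $\PP(E^R)$ close to $1$. We have $\inf_{|x|\geq R}\theta_u\cX(x)>0$, so this infimum exceeds $a\varepsilon^H$ with probability tending to $1$. Finally,
$$
\mu_R\Big(\min_{L\varepsilon\leq|x|\leq R}w(x)\leq a\varepsilon^H\Big)\leq CaL^{-H}
$$
by Lemma \ref{lem:growth}. By \eqref{eq:ac}, the corresponding probability for $\theta_u\cX$ on $E^R$ tends to $0$ as $L\to\infty$, uniformly in $\varepsilon$.
\end{proof}

The next lemma recovers a field from the law of one recentered sample.

\begin{lemma}\label{lem:recover}
Let $X$ be a random continuous function on $\R^d$. Suppose that its graph over an independent Poisson process of rate $1$ has a unique lowest point, and after recentering has the same law as the corresponding graph of $Y$. Then $X$ has a unique minimizer $u$, and $\theta_uX\overset{\rm law}{=}Y$.
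\end{lemma}

\begin{proof}
Let $x_\lambda$ be the location of the unique lowest sample at rate $\lambda$, if there is one. Let $Z_\lambda=(\theta_{x_\lambda}X)^+$ be the positive part. Write $\mathsf a(Z)$ for the Lebesgue measure of $\{Z=0\}$. Mecke's formula gives, for $f\geq0$,
\begin{equation}\label{eq:tilt}
\begin{split}
\EE[f(Z_\lambda);\,x_\lambda\text{ exists}]&=\lambda\int\EE\big[f((\theta_xX)^+)\,e^{-\lambda\mathsf a((\theta_xX)^+)}\big]dx\\
&=\EE\big[\lambda e^{-(\lambda-1)\mathsf a(Z_1)}f(Z_1)\big].
\end{split}
\end{equation}
It also shows that, given $X$ and $x_1$, the other samples form a Poisson process on $\{X>X(x_1)\}$. So the recentered graph, with the origin deleted, is a Cox process. Its directing measure is the image of Lebesgue measure on $\{Z_1>0\}$ under $x\mapsto(x,Z_1(x))$, and this measure determines $Z_1$.

By Fact 3, $Z_1$ has the same law for $X$ as for $Y$. By \eqref{eq:tilt}, so does every $Z_\lambda$. In particular $X\to\infty$ at infinity, and the diameter of $\{Z_\lambda=0\}$ tends to $0$ in probability as $\lambda\to\infty$. The set $x_\lambda+\{Z_\lambda=0\}$ contains $x_\lambda$ and all minimizers of $X$. So the minimizer $u$ is unique, and $x_\lambda\to u$ and $Z_\lambda\to\theta_uX$ in probability. For $Y$, the same limit is $Y$ itself.
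\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:field}(c)]
The convergence is contained in Lemma \ref{lem:sample}. If $(\cG_t)$ is stationary, then $\cG_0$ has the limiting law, and Lemma \ref{lem:recover} gives $\theta_u\cX\overset{\rm law}{=}Y$. Conversely, suppose this equality holds. The family $(e^{t/d}(T_{t+s}-u))_{s\geq0}$ is independent of $\cX$ and has the law of $(T_s)_{s\geq0}$. Stationarity then follows from the self-similarity of $Y$.
\end{proof}

\subsection{The exact rate}\label{sec:rate}

From now on $d=1$ and $H=1/2$, and $\cG_t$ is given by Pseudo-code 1. We work before magnification, so the added points have rate $\lambda=e^t-1$. Recall that $\delta=(2\lambda)^{-1/2}$ and $h(z)=z+\delta$.

Let $q_\tau(a,z)$ be $p_\tau(a-z)$ times the probability that a bridge of duration $\tau$ from $a$ to $z$ has no Poisson sample below $0$. This is the symmetric transition kernel of Brownian motion killed at rate $\lambda$ on $(-\infty,0)$. Put $\beta=\sqrt{1+\kappa^2\delta^2}-\kappa\delta$. Solving the resolvent equation, with value and derivative matched at $0$, gives for $\kappa>0$ and $0\leq z\leq a$
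\begin{equation}\label{eq:res}
\begin{split}
\widehat q(a,z)&:=\int_0^\infty e^{-\kappa^2\tau/2}q_\tau(a,z)\,d\tau=\frac{e^{-\kappa(a-z)}-\beta^2e^{-\kappa(a+z)}}{\kappa}\\
&\phantom{:}=2\beta e^{-\kappa a}\Big(\sqrt{1+\kappa^2\delta^2}\,\frac{\sinh\kappa z}{\kappa}+\delta\cosh\kappa z\Big).
\end{split}
\end{equation}
These expressions are analytic for $\operatorname{Re}\kappa>0$. In that half-plane $|\beta|\leq1$, $1-\beta^2=2\kappa\delta\beta$, and $|\sqrt{1+\kappa^2\delta^2}-1|\leq|\kappa\delta|^2$. The first expression, and Taylor's formula in the second, give
\begin{equation}\label{eq:resb}
\Big|\frac{\widehat q(a,z)}{h(z)}\Big|\leq2e^{-(a-z)\operatorname{Re}\kappa},\qquad
\Big|\frac{\widehat q(a,z)}{h(z)}-\frac{\widehat q(a,0)}{\delta}\Big|\leq2|\kappa|^2h(z)^2e^{-(a-z)\operatorname{Re}\kappa}.
\end{equation}
There is no error term of first order in $h(z)$. This is why the rate is $e^{-t}$ and not $e^{-t/2}$.

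Define
$$
K_\tau(a,z;b,z')=\frac{1}{h(z)h(z')}\int_0^\tau q_v(a,z)\,q_{\tau-v}(z',b)\,dv,
$$
with $K_\tau=0$ for $\tau\leq0$. Define also
$$
M(g,V)=(V^{-2}+V^{-4})(1+V/\sqrt g)^7e^{-V^2/2g}.
$$

\begin{lemma}\label{lem:K}
Let $0\leq z\leq a$ and $0\leq z'\leq b$, with $V=a+b-z-z'>0$. For $g>0$ and $s\geq0$, and with an absolute constant $C$, we have $K_g(a,z;b,z')\leq CM(g,V)$ and
$$
|K_{g-s}(a,z;b,z')-K_g(a,0;b,0)|\leq C\big(s+h(z)^2+h(z')^2\big)M(g,V).
$$
\end{lemma}

\begin{proof}
As a function of the Laplace variable $\kappa^2/2$, the transform $\widehat q$ is analytic off the negative axis, and $|\widehat q|\leq2/|\kappa|$. So the inversion contour can be bent into a parabola. For every $c>0$,
$$
K_\tau(a,z;b,z')=\frac1{2\pi i}\int_{\operatorname{Re}\kappa=c}e^{\kappa^2\tau/2}\,\frac{\widehat q(a,z)}{h(z)}\,\frac{\widehat q(b,z')}{h(z')}\,\kappa\,d\kappa .
$$
Differentiation in $\tau$ inserts a factor $\kappa^2/2$. Choose $c=V/\tau$, and set
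$$
I_n=e^{-V^2/2\tau}\int_\R|V/\tau+i\sigma|^ne^{-\sigma^2\tau/2}d\sigma\leq C_nV^{-n-1}(1+V/\sqrt\tau)^{2n+1}e^{-V^2/2\tau}.
$$
By \eqref{eq:resb}, we have $K_\tau\leq CI_1$, $|\partial_\tau K_\tau|\leq CI_3$, and
$$
|K_\tau(a,z;b,z')-K_\tau(a,0;b,0)|\leq C\big(h(z)^2+h(z')^2\big)I_3 .
$$
Now $I_1+I_3\leq CM(g,V)$ for $0<\tau\leq g$, and $I_1\to0$ as $\tau\to0$. So $K_\tau(a,z;b,z')$ is Lipschitz on $(-\infty,g]$ with constant $CM(g,V)$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We may assume $\lambda\geq1$. Constants may now depend on $\eta$ and $k$. Put $V_j=y_j+y_{j+1}>0$, $P_j=p_{g_j}(y_{j+1}-y_j)$, and
$$
M_j=\frac1{P_j}\Big(\sup_{V\geq V_j}M(g_j,V)+\int_{V_j}^\infty M(g_j,V)\,dV\Big).
$$
Since $\eta$ is tame, $M_j$ is at most $\exp(-2y_jy_{j+1}/g_j)$ times a polynomial in $|j|$. Hence $\sum_jM_j<\infty$.

For $\ell\geq0$, let $\Phi_j(\ell)$ be the probability that no sample outside $(x_j,x_{j+1})$ lies below $-\ell$. The bridge over $[0,x_1]$ has no sample below $-\ell$ with probability $q_{g_0}(y_1+\ell,\ell)/P_0$. This is at most $Ch(\ell)$, by \eqref{eq:resb} and inversion along $\operatorname{Re}\kappa=1$. The same holds over $[x_{-1},0]$. Let $c_\lambda$ be the probability that the lowest sample is an added point. We obtain
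\begin{equation}\label{eq:Phi}
\Phi_j(\ell)\leq Ch(\ell)\ \text{ for all }j,\qquad 1-c_\lambda\leq Ch(0)^2\leq C/\lambda .
\end{equation}
Apply Mecke's formula to a lowest sample of height $-\ell$ in $(x_j,x_{j+1})$, and integrate over its position. Since $\lambda\delta^2=1/2$,
\begin{equation}\label{eq:c}
c_\lambda=\sum_j\frac1{2P_j}\int_0^\infty\Phi_j(\ell)\,K_{g_j}(y_j+\ell,0;y_{j+1}+\ell,0)\,d\ell .
\end{equation}

Let $E$ be the event that the lowest sample and its $2k$ neighbors all have negative height, before recentering. On $E$, they are consecutive added points in a single interval $(x_j,x_{j+1})$. For a window $\omega$, put $|\omega|=s_k-s_{-k}$ and $z^*=\max_iz_i$. Apply Mecke's formula to these $2k+1$ points. The stretch that they span contributes $\lambda$ times the product in \eqref{eq:Q}. The two remaining pieces of the interval each contribute a kernel $q$, and integrating over the position of the window convolves these kernels. So the law of the unmagnified window, restricted to $E$, has the following density with respect to $\Q_\lambda$:
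\begin{equation}\label{eq:f}
f(\omega)=\sum_j\frac1{2P_j}\int_{z^*}^\infty\Phi_j(\ell)\,K_{g_j-|\omega|}(y_j+\ell,z_{-k};y_{j+1}+\ell,z_k)\,d\ell .
\end{equation}

Compare \eqref{eq:f} with \eqref{eq:c}. For $\ell>z^*$, use $\Phi_j\leq1$ and the second bound of Lemma \ref{lem:K}, with $V=V_j+2\ell-z_{-k}-z_k\geq V_j$. For $\ell\leq z^*$, use \eqref{eq:Phi} and the first bound. This gives
$$
|f(\omega)-c_\lambda|\leq C\big(|\omega|+h(z^*)^2\big)\sum_jM_j .
$$
By scaling, the $\Q_\lambda$-mean of $|\omega|+h(z^*)^2$ is a finite constant divided by $\lambda$. With \eqref{eq:Phi}, we get $\int|f-1|\,d\Q_\lambda\leq C/\lambda$. This also forces $\PP(E^c)\leq C/\lambda$. So the law of the unmagnified window is within $C/\lambda$ of $\Q_\lambda$.

Magnification sends $\Q_\lambda$ to $\Q_{1-e^{-t}}$. Differentiating \eqref{eq:Q} in $\lambda\in[1/2,1]$ shows that this measure is within $Ce^{-t}$ of $\Q_1$. The upper bound follows.

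For sharpness, start from $\eta$, and let $\phi(\lambda)$ be the probability that the unmagnified gap to the right of the lowest sample exceeds $1/\lambda$. By Brownian scaling, the same probability for $\eta^c$ is $\phi(c\lambda)$. In terms of $\cG_t$, the event is $\{s_1>1+1/\lambda\}$. So if $d_k(t,\eta^c)=o(e^{-t})$, then
$$
\phi(c\lambda)=\Q(s_1>1)-\gamma/\lambda+o(1/\lambda),
$$
where $\gamma>0$ is the density \eqref{eq:gap} at $1$. That is, $\lambda(\Q(s_1>1)-\phi(\lambda))\to c\gamma$. This can hold for at most one $c$.
\end{proof}

\subsection{The conjecture}

For a general $\eta$, the lowest sample might conceivably wander off to infinity, and this could produce other invariant laws. The last lemma rules this out.

\begin{lemma}\label{lem:escape}
If $\eta$ is admissible, then almost surely $\cX$ has a unique minimizer $u$, and $\cX(u)<\min(0,\liminf_{|x|\to\infty}\cX(x))$.
\end{lemma}

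\begin{proof}
By the zero-one law, $L=\liminf_{|x|\to\infty}\cX(x)$ is a constant in $[-\infty,\infty]$. A bridge leaving $(0,0)$ takes negative values, so $\inf\cX<0$. It suffices to prove $\inf\cX<L$. Indeed, the infimum is then attained, and it is attained only once, because the bridges have unique minimizers and independent, continuously distributed minima. So assume $L<0$.

Fix $\lambda>0$ and $0<\ell'<\ell<-L$. Put $\Delta=\ell-\ell'$ and $V=y_j+y_{j+1}+2\ell'$. With $P_j$ as above, the $j$th bridge goes below $-\ell$ with probability $p_{g_j}(V+2\Delta)/P_j$. Infinitely many bridges do so, and hence these probabilities have infinite sum. By \eqref{eq:res}, the $j$th bridge has a sample below $-\ell'$ with probability $n_{g_j}(V)/P_j$, where $g\mapsto n_g(V)$ has transform $\beta^2e^{-\kappa V}/\kappa$.

By the uniform law in Fact 4, for all $g>0$,
$$
n_g(0)=p_g(0)\int_0^1(1-e^{-\lambda gs})\,ds\geq c\,p_g(0)\,e^{-2\Delta^2/g}=c\,p_g(2\Delta),
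$$
where $c>0$ depends only on $\lambda$ and $\Delta$. Convolve both sides with the Brownian first passage density to level $V$, whose transform is $e^{-\kappa V}$. This gives $n_g(V)\geq c\,p_g(V+2\Delta)$. By the Borel--Cantelli lemma, there are almost surely samples below $-\ell'$.

Let $\ell'\uparrow-L$. The lowest sample, which exists by admissibility, must have height at most $L$. So $L$ is finite, and that sample is an added point. Almost surely no added point has height exactly $L$. Hence $\inf\cX<L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conj}]
By Fact 4 and Theorem \ref{thm:field}(a), $Y$ is the two-sided Bessel-3 process. Let $\eta$ be admissible. On each compact subinterval of $(x_j,x_{j+1})$, the increments of $\cX$ are absolutely continuous with respect to Brownian motion. By Lemma \ref{lem:escape}, $u$ is none of the $x_j$, and Lemma \ref{lem:sample} applies. So the $k$-window of $\cG_t$, together with the path across it, converges in total variation to the corresponding object for $(\theta_{x^*}Y,T-x^*)$.

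Taking $\eta$ tame and comparing with Theorem \ref{thm:rate}, we find that the recentered graph of $Y$ over $T$ has law $\Q$. Therefore $d_k(t,\eta)\to0$ for every admissible $\eta$. By dominated convergence, any invariant law on admissible configurations must be $\Q$.

Next we show that $\Q$ is invariant. At each time $t$, given the $k$-window, the path across it consists of independent Brownian bridges. This property passes to the total variation limit, for every $k$. So filling in a configuration of law $\Q$ produces a path and a set of sample locations with the joint law of $(\theta_{x^*}Y,T-x^*)$. The process started from $\Q$ is therefore obtained by sampling $Y$ itself at rate $e^t$. It is well defined since $Y\to\infty$, and it is stationary by Theorem \ref{thm:field}(c). This proves (a).

By (a), the process in (b) is well defined and stationary exactly when $\cG_0$ has law $\Q$. This holds if $\theta_uX$ is Bessel-3, because $T_0-u$ is a Poisson process independent of $X$. The converse is Lemma \ref{lem:recover}.
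\end{proof}

\section{Summary and outlook}

The process of Wu and Starr has exactly one steady state, a Poisson sample of the Bessel-3 process seen from its lowest point. Tame initial states approach it locally at rate $e^{-t}$. In every dimension and for every Hurst index, the same requirement of stationarity singles out one field $Y$.

Two questions remain open. We have proved no rate for the sampled process in Theorem \ref{thm:field}(c), and we do not know the best exponent in Theorem \ref{thm:field}(a). The exponent in Theorem \ref{thm:dec} cannot exceed $\min(H,1-H)$, as the correlation of $W(rx)$ with $W(x)$ shows when $r\to0$. But Theorem \ref{thm:rate} suggests that the positivity constraint speeds up mixing. A proof of this for fractional fields would have to use the wall itself, and not just its convexity.

\end{document}
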